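# A short proof of asymptotic normality in the penalized density ratio model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fokianos (2008) showed that the penalized empirical likelihood estimator in the two-sample density ratio model is root-$n$ consistent and asymptotically normal. We give a short proof based on one observation: the error in linearizing a logistic probability is at most the change in the probability times the change in its logit. The score equation bounds the sum of these products, and so controls its own remainder. No convexity lemma, argmax theorem or second derivative of the penalty is needed. The same bound yields the limit process of the estimated distribution function.

## 1. Introduction

In the density ratio model, two unknown distributions differ by an exponential tilt. We observe independent random samples of sizes $n_1$ and $n_2$ from $G_1$ and $G_2$, where

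$$
dG_1=w\,dG_2,\qquad w(x)=\exp\{\alpha_0+\beta_0'h(x)\}, \tag{1}
$$

and $h$ is a known function with values in $\mathbb R^d$. This is logistic regression under case–control sampling, see Prentice and Pyke (1979) and Qin and Zhang (1997). Fokianos (2008) penalized the empirical log-likelihood by a multiple of $\sum_j|\beta_j|^q$, $q>1$. His main result, Theorem 3.2 of that paper, gives the normal limit of the resulting estimator.

The original proof obtains the rate from a third order expansion on a sphere, and the limit from a further expansion of the penalized score. It relies on lemmas of Qin and Zhang (1997) and Fu (1998).

The simplest earlier route known to us is the convexity method of Hjort and Pollard (1993), with the penalty treated as in Knight and Fu (2000); see White et al. (2026) for a recent application of this type. There one expands the rescaled criterion, passes from pointwise to uniform convergence by the convexity lemma, and shows that nearby criteria have nearby maximizers. Deterministic alternatives analyze Newton's method (Bach, 2010) or use a fixed point theorem (Kuchibhotla, 2018). These require a twice differentiable criterion and control of the largest covariate.

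We work instead with the scalar inequality

$$
|\Delta-p(1-p)u|\le u\Delta, \tag{2}
$$

where $\Delta$ is the change in a probability $p$ when its logit changes by $u$. Summed over the sample, the right side is exactly what appears when the score equation is multiplied by the estimation error. This gives both the rate and a bound on the total linearization error, after which the limit is read off the score equation.

The ingredients have precedents. Inequality (2) is a form of the self-concordance property used by Bach (2010), and its consequence $p(1-p)|u|\le(1+|u|)|\Delta|$ is in Faury et al. (2020, Lemma 9); see also Abeille et al. (2021). Multiplying an estimating equation by its root and rearranging is how Owen (1990) bounds the Lagrange multiplier of empirical likelihood. The step we have not seen elsewhere is summing (2) so that the score equation bounds the remainder as well.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives an example concerning the regularity conditions. All proofs are in the Appendix.

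## 2. Penalized likelihood and its score

Put $n=n_1+n_2$, $\rho_n=n_1/n_2$, $\theta=(\alpha,\beta')'$ and $z=(1,h')'$, so that $\|z\|\ge1$. List the pooled observations as $X_1,\dots,X_n$ and write $z_k=z(X_k)$. Let $y_k$ be 1 on the first sample and 0 on the second. For $\lambda_n\ge0$, the estimator $\hat\theta^\lambda$ maximizes

$$
l_p(\theta)=\sum_{k=1}^n\Big\{y_k\theta'z_k-\log\big(1+\rho_ne^{\theta'z_k}\big)\Big\}-\lambda_nJ(\theta),
\qquad J(\theta)=\sum_{j=1}^d|\beta_j|^q,\quad q>1. \tag{3}
$$

The penalty $J$ is convex and continuously differentiable. With $p_k(\theta)=\rho_ne^{\theta'z_k}/(1+\rho_ne^{\theta'z_k})$, the score is

$$
\nabla l_p(\theta)=\sum_k\{y_k-p_k(\theta)\}z_k-\lambda_n\nabla J(\theta). \tag{4}
$$

For real observations, $G_2$ is estimated by

$$
\hat G_2^\lambda(t)=\frac1{n_2}\sum_k\{1-p_k(\hat\theta^\lambda)\}I(X_k\le t).
$$

At the true value $\theta_0$, write $p_k=p_k(\theta_0)$ and $v_k=p_k(1-p_k)$. For any $\theta$, put

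$$
\delta=\theta-\theta_0,\qquad u_k=\delta'z_k,\qquad \Delta_k=p_k(\theta)-p_k,\qquad r_k=\Delta_k-v_ku_k. \tag{5}
$$

Thus $r_k$ is the error in linearizing the $k$th probability.

## 3. Main results

The first lemma is deterministic and carries the argument.

**Lemma 3.1** *Let $T=\nabla l_p(\theta_0)$, and let $\kappa$ be the smallest eigenvalue of $\sum_kv_kz_kz_k'/\|z_k\|$. Suppose that $\|T\|<\kappa$. Then every $\theta$ with $\delta'\nabla l_p(\theta)\ge0$, and in particular every maximizer of (3), satisfies*

$$
\sum_k|r_k|\le\|\delta\|\,\|T\|,\qquad \|\delta\|\le\frac{\|T\|}{\kappa-\|T\|}.
$$

From now on $n\to\infty$, with $\rho_n\to\rho\in(0,\infty)$ and $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$. Put $\pi_1=\rho/(1+\rho)$, $\pi_2=1-\pi_1$, $b=\nabla J(\theta_0)$ and

$$
A=\int\frac{w}{1+\rho w}\,zz'\,dG_2,\qquad S=\pi_1A,\qquad V=S-\rho\,aa',\qquad \Sigma=S^{-1}VS^{-1},
$$

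where $a$ is the first column of $A$. We use two conditions.

- **(A)** The matrix $A$ is finite and nonsingular.
- **(R)** For some $\epsilon>0$, the function $F=\sup_{\|\theta-\theta_0\|\le\epsilon}e^{-|\theta'z|}\|z\|^2$ is integrable under $G_1$ and $G_2$.

**Remark 3.1** Fokianos (2008) assumes (A) together with standard regularity conditions, which are not listed. Condition (R) is the only one we need. It says that the second derivatives of the summands in (3) have an integrable bound near $\theta_0$. Given (A), it follows from the customary integrable bound on third derivatives, by the mean value theorem.

It also holds whenever $h$ has finite second moments in both populations. It is automatic when $\beta_0=0$, since (A) then supplies these moments. It is automatic as well when $d=1$ and $\beta_0\neq0$, since $F$ is then bounded for small $\epsilon$. Section 4 shows that it cannot be omitted in general.

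For a function $f$, define

$$
\nu(f)=\pi_1\int\frac{wf}{1+\rho w}\,dG_2,\qquad
\nu_n(f)=\frac1n\sum_kv_kf(X_k),\qquad
Z_n(f)=\frac1{\sqrt n}\sum_k(y_k-p_k)f(X_k).
$$

The next lemma is the law of large numbers and the central limit theorem for these sums. It is essentially in Qin and Zhang (1997), and we include a proof.

**Lemma 3.2** *Assume (1). If $\nu(|f|)<\infty$, then $\nu_n(f)\to\nu(f)$ in probability. For finitely many $f$ with $\nu(f^2)<\infty$, the $Z_n(f)$ converge jointly in distribution to centered Gaussian variables $Z(f)$ with*

$$
\operatorname{Cov}\{Z(f),Z(g)\}=\nu(fg)-\frac{\nu(f)\nu(g)}{\pi_1\pi_2}. \tag{6}
$$

*In particular, under (A), $\nu_n(zz')\to S$ and $Z_n(z)\to\mathcal N_{d+1}(0,V)$.*

The theorems are numbered as in Fokianos (2008). The first does not need (R).

**Theorem 3.1** *Assume (1) and (A). The function (3) has a unique maximizer $\hat\theta^\lambda$ for every sample if $\lambda_n>0$, and with probability tending to one in any case. Moreover, $\|\hat\theta^\lambda-\theta_0\|=O_p(n^{-1/2})$.*

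**Theorem 3.2** *Assume (1), (A) and (R). Then*

$$
\sqrt n(\hat\theta^\lambda-\theta_0)+\lambda_0S^{-1}b=S^{-1}Z_n(z)+o_p(1)\;\to\;\mathcal N_{d+1}(0,\Sigma)
$$

*in distribution.*

This covers every $q>1$ and every $\beta_0$. In particular it covers $1<q<2$ with a zero coefficient, where the Hessian of the penalty does not exist at $\theta_0$.

For the distribution function, put $a(t)=\int_{-\infty}^tw(1+\rho w)^{-1}z\,dG_2$, and let $A_{11}(t)$ be its first coordinate.

**Theorem 3.3** *Assume (1), (A) and (R), and let $G_1$ and $G_2$ have densities on the real line. Then*

$$
\sqrt n\{\hat G_2^\lambda(t)-G_2(t)\}-\rho\lambda_0\,a(t)'S^{-1}b
$$

*converges weakly in $D[-\infty,\infty]$ to a centered Gaussian process $W$ with continuous paths and covariance*

$$
(1+\rho)\{G_2(s\wedge t)-G_2(s)G_2(t)\}-\rho(1+\rho)\{A_{11}(s\wedge t)-a(s)'A^{-1}a(t)\}. \tag{7}
$$

**Remark 3.2** The printed versions of Theorems 3.2 and 3.3 place the bias inside the factor $\sqrt n$. This is a misprint: for $\lambda_0b\ne0$, the printed Theorem 3.2 would contradict Theorem 3.1. The scaling above is the one derived in the appendix of Fokianos (2008), as are the centering at $G_2$ and the sign of the bias in Theorem 3.3.

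## 4. An example

We show that Theorem 3.2 fails under (A) alone. Let $G_2$ be standard Cauchy, $h(x)=(x^2,x^3)'$, $\beta_0=(-1,0)'$ and $n_1=n_2$. Condition (A) holds, because $w$ is a multiple of $e^{-x^2}$ and $1,x^2,x^3$ are linearly independent.

Write $\hat\theta^\lambda=(\hat\alpha,\hat\beta_1,\hat\beta_2)'$. Each term of (3) is nonpositive, and $l_p(\hat\theta^\lambda)\ge l_p(0)=-n\log2$. Every observation $x$ of the second sample therefore satisfies

$$
\hat\alpha+\hat\beta_1x^2+\hat\beta_2x^3\le n\log2 .
$$

With probability tending to one, that sample has a point above $n^{2/3}$ and a point below $-n^{2/3}$. Choose one of them with $\hat\beta_2x\ge0$ and divide by $|x|^3$. By Theorem 3.1,

$$
|\hat\beta_2|\le(n\log2+|\hat\alpha|)\,n^{-2}+|\hat\beta_1|\,n^{-2/3}=o_p(n^{-1/2}).
$$

On the other hand, $\Sigma=S^{-1}-e_1e_1'/(\pi_1\pi_2)$, where $e_1$ is the first coordinate vector. The variance that Theorem 3.2 would assign to $\sqrt n\hat\beta_2$ is thus $(S^{-1})_{33}>0$.

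## 5. Conclusions

Beyond the law of large numbers and the central limit theorem at $\theta_0$, the normal limit rests on one application of the mean value theorem and a summation. The rate and the limit use only convexity and continuous differentiability of $J$, so they hold for any penalty with these properties. The argument also gives an explicit finite sample bound, and it shows that the root-$n$ rate persists under (A) alone, even where the stated normal limit fails.

## Appendix

### Proof of Lemma 3.1

By the mean value theorem, $\Delta_k=p_k^*(1-p_k^*)u_k$, where $p_k^*$ is the value of $p_k(\cdot)$ at a point of the segment from $\theta_0$ to $\theta$. Hence $p_k^*$ lies between $p_k$ and $p_k(\theta)$, and $\Delta_k$ has the sign of $u_k$. Since $x(1-x)$ is 1-Lipschitz on $[0,1]$,

$$
|r_k|\le|p_k^*-p_k|\,|u_k|\le u_k\Delta_k,
$$

which is (2). By (4), the hypothesis on $\theta$ and the convexity of $J$,

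$$
\sum_ku_k\Delta_k=\delta'T-\delta'\nabla l_p(\theta)-\lambda_n\delta'\{\nabla J(\theta)-\nabla J(\theta_0)\}\le\|\delta\|\,\|T\|.
$$

This proves the first bound. For the second, $\|z_k\|\ge1$ gives

$$
v_ku_k^2=u_k\Delta_k-u_kr_k\le(1+|u_k|)\,u_k\Delta_k\le\|z_k\|(1+\|\delta\|)\,u_k\Delta_k .
$$

Dividing by $\|z_k\|$ and summing yields $\kappa\|\delta\|^2\le(1+\|\delta\|)\|\delta\|\,\|T\|$, which rearranges to the claim. ∎

### Proof of Lemma 3.2

Let $\phi_n=\rho_nw/(1+\rho_nw)$ and $\phi=\rho w/(1+\rho w)$, so that $p_k=\phi_n(X_k)$. The ratios $\phi_n/\phi$ and $(1-\phi_n)/(1-\phi)$ tend to 1 uniformly. By (1),

$$
n_1(1-\phi_n)\,dG_1=n_2\phi_n\,dG_2,\qquad \pi_1(1-\phi)\,dG_1=\pi_2\phi\,dG_2=d\nu. \tag{8}
$$

The law of large numbers in each sample therefore gives $\nu_n(f)\to\nu(\phi f)+\nu((1-\phi)f)=\nu(f)$.

By (8), $Z_n(f)$ has mean zero, so it is unchanged when each summand is centered. Replacing $\phi_n$ by $\phi$ in the centered sum changes it by a variable with variance $o(1)$. The central limit theorem in each sample then gives a normal limit with variance

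$$
\pi_1\operatorname{Var}_{G_1}\{(1-\phi)f\}+\pi_2\operatorname{Var}_{G_2}(\phi f)=\nu(f^2)-\Big(\frac1{\pi_1}+\frac1{\pi_2}\Big)\nu(f)^2 .
$$

Linearity in $f$ gives joint convergence and (6). Finally, $\nu(zz')=S$ and $\nu(z)=\pi_1a$. ∎

### Proof of Theorem 3.1

By Lemma 3.2, $T=\sqrt nZ_n(z)-\lambda_nb=O_p(\sqrt n)$, and $\kappa/n$ converges in probability to the smallest eigenvalue of $\nu(zz'/\|z\|)$. This matrix has the same null space as $S$, so the limit is positive. Thus $\|T\|<\kappa$ with probability tending to one, and Lemma 3.1 gives, at any maximizer,

$$
\|\delta\|=O_p(n^{-1/2}),\qquad \sum_k|r_k|=O_p(1). \tag{9}
$$

When $\|T\|<\kappa$, the same lemma shows that $l_p$ decreases along rays from $\theta_0$ outside a ball, so a maximizer exists. It is unique because $\kappa>0$ forces the $z_k$ to span $\mathbb R^{d+1}$, which makes $l_p$ strictly concave.

When $\lambda_n>0$, no condition on the sample is needed. The summands in (3) are bounded above, so on the set $\{l_p\ge l_p(0)\}$ the penalty bounds $\beta$, and then one summand from each sample bounds $\alpha$. This set is therefore compact. Strict concavity comes from the penalty on lines along which $\beta$ varies, and from the sum on all other lines. ∎

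### Proof of Theorem 3.2

Take $\theta=\hat\theta^\lambda$ in (5). The equation $\nabla l_p(\hat\theta^\lambda)=0$ reads

$$
\nu_n(zz')\sqrt n\,\delta=Z_n(z)-\frac{\lambda_n}{\sqrt n}\nabla J(\hat\theta^\lambda)-\frac1{\sqrt n}\sum_kr_kz_k .
$$

Here $\nu_n(zz')\to S$ and $\nabla J(\hat\theta^\lambda)\to b$ in probability, and $Z_n(z)\to\mathcal N_{d+1}(0,V)$. It remains to show that the last term is $o_p(1)$.

Recall that $r_k=\{p_k^*(1-p_k^*)-v_k\}u_k$. For all $\theta$ we have $p_k(\theta)\{1-p_k(\theta)\}\le Ce^{-|\theta'z_k|}$, where $C=\sup_n\max(\rho_n,1/\rho_n)$. Hence $|r_k|\,\|z_k\|\le C\|\delta\|F(X_k)$ on the event $\|\delta\|\le\epsilon$, whose probability tends to one. On this event,

$$
\frac1{\sqrt n}\sum_k|r_k|\,\|z_k\|\le n^{-1/4}\sum_k|r_k|+C\sqrt n\,\|\delta\|\cdot\frac1n\sum_kF(X_k)I(\|z_k\|>n^{1/4}).
$$

The mean of the last average tends to zero because $F$ is integrable. Both terms are therefore $o_p(1)$ by (9). ∎

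### Proof of Theorem 3.3

Let $I_t$ be the indicator of $(-\infty,t]$, and let $B_n=\sqrt n(\tilde G_2-G_2)$, where $\tilde G_2$ is the empirical distribution function of the second sample. Since $1-p_k(\hat\theta^\lambda)=(1-y_k)+(y_k-p_k)-v_ku_k-r_k$,

$$
\sqrt n\{\hat G_2^\lambda(t)-G_2(t)\}=B_n(t)+\frac n{n_2}\Big\{Z_n(I_t)-\nu_n(I_tz)'\sqrt n\,\delta\Big\}+O_p(n^{-1/2}). \tag{10}
$$

The remainder is uniform in $t$, by (9).

To make Lemma 3.2 uniform in $t$, we use two standard facts (van der Vaart, 1998, Theorems 19.4 and 19.5). A class of measurable functions with finite $L_1$ bracketing numbers obeys the uniform law of large numbers. A class whose $L_2$ bracketing numbers at size $\eta$ grow polynomially in $1/\eta$ is Donsker.

The first fact applies to $\{I_tg\}$ for any integrable $g$, and gives $\nu_n(I_tz)\to\pi_1a(t)$ uniformly in probability. The second applies, under each $G_i$, to the functions $I_t$ and $I_t/(1+cw)$ with $\rho/2\le c\le2\rho$. Indeed, the indicators need $O(\eta^{-2})$ brackets, and $1/(1+cw)$ is $(2/\rho)$-Lipschitz in $c$, so $O(\eta^{-3})$ brackets suffice.

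Asymptotic equicontinuity now lets us replace $\phi_n$ by $\phi$ in the centered sum $Z_n(I_t)$, uniformly in $t$. Thus $(B_n(t),Z_n(I_t),Z_n(z))$ converges weakly, in the uniform norm, to a centered Gaussian limit $(B(t),Z(I_t),Z(z))$. Its paths are continuous, as is $a(t)$, because the $G_i$ have no atoms.

By Theorem 3.2, the limit of (10) is $W(t)+\rho\lambda_0a(t)'S^{-1}b$, where

$$
W(t)=B(t)+\pi_2^{-1}Z(f_t),\qquad f_t=I_t-a(t)'A^{-1}z .
$$

Since $\nu(f_tz)=0$, we have $\nu(f_t)=0$ and

$$
m:=\nu(f_sf_t)=\nu(I_sf_t)=\pi_1\{A_{11}(s\wedge t)-a(s)'A^{-1}a(t)\}.
$$

By (6), $\operatorname{Cov}\{Z(f_s),Z(f_t)\}=m$. By (8),

$$
\operatorname{Cov}\{B(s),Z(f_t)\}=-\operatorname{Cov}_{G_2}(I_s,\phi f_t)=-m/\pi_2,
$$

and the same holds with $s$ and $t$ interchanged. Therefore

$$
\operatorname{Cov}\{W(s),W(t)\}=\pi_2^{-1}\{G_2(s\wedge t)-G_2(s)G_2(t)\}-m/\pi_2^2,
$$

which is (7). ∎
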